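\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Analysis of the Adaptive Barzilai-Borwein Method\\ for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Zhou, Ma and Yang on AdaBB, their adaptive Barzilai-Borwein method for locally smooth convex optimization. The result states that the iterates converge, that the ergodic objective error is $O(1/k)$, and that the first $k$ stepsizes add up to at least $(k-2+\sqrt2)/L$, where $L$ is a local smoothness constant. We keep the algorithm, the assumptions and the constants. One identity covers all three branches of the stepsize rule in the convergence proof. The block decomposition used for the stepsize bound is replaced by one observation: the stepsize can drop below $1/L$ only from $2/L$ or higher, and it stays below $1/L$ for at most two iterations. The argument also applies to every window of consecutive iterations, and to composite problems.
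\end{abstract}

\noindent\textbf{Keywords}: Barzilai-Borwein Stepsize; Adaptive Gradient Method; Average Stepsize; Local Smoothness.

\noindent\textbf{Mathematics Subject Classification}: 90C25

\section{Introduction}

This paper simplifies the analysis of AdaBB, the method introduced by Zhou, Ma and Yang \cite{ZMY24} for the problem
\begin{equation}\label{p}
\min_{x\in\mathbb R^n} f(x).
\end{equation}
Here $f$ is convex, attains its minimum, and has a locally Lipschitz gradient. AdaBB is a gradient method, $x^{k+1}=x^k-\alpha_kg^k$ with $g^k=\nabla f(x^k)$. It computes $\alpha_k$, without line search, from the short Barzilai-Borwein (BB) stepsize \cite{BB88}
\begin{equation}\label{lam}
\lambda_k=\frac{\ip{g^k-g^{k-1}}{x^k-x^{k-1}}}{\|g^k-g^{k-1}\|^2}.
\end{equation}

The plain choice $\alpha_k=\lambda_k$ can fail on \eqref{p}; see \cite{BDH19,MM23}. Malitsky and Mishchenko \cite{MM20,MM23} showed how to use local curvature estimates safely by limiting the growth of the stepsizes. One of their rules is
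\[
\alpha_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\alpha_{k-1},\ \frac{\|x^k-x^{k-1}\|}{\sqrt2\,\|g^k-g^{k-1}\|}\Big\},\qquad \theta_k=\frac{\alpha_k}{\alpha_{k-1}},
\]
and Latafat et al.\ \cite{LTSP23,LTP23} developed further rules of this type. The error bounds of these methods are inversely proportional to $\sum_{i=1}^k\alpha_i$. The lower bound obtained for this sum in \cite{MM23} is $k/(\sqrt2L)$, and that paper asks for a readable proof of a bound closer to $k/L$.

Zhou, Ma and Yang answered the question with AdaBB. Their main result has three parts: an $O(1/k)$ ergodic rate, convergence of the iterates, and the bound
\begin{equation}\label{goal}
\sum_{i=1}^k\alpha_i\ge\frac{k-2+\sqrt2}{L},\qquad k\ge1.
\end{equation}
These are Theorems 3.1, 3.2 and 4.1 of \cite{ZMY24}; our numbering and comparisons refer to its arXiv version. The third part has the most involved proof. Each iteration is labeled by the branch of the algorithm that it takes, the sequence of labels is cut at ``break indices'', and the pieces are reduced to three families of blocks through a nested case analysis.

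Other ways of safeguarding BB stepsizes have since been studied in \cite{OT24,KY26}, and \cite{TRAP26} reports larger mean stepsizes for a method that also evaluates the objective. These works analyze different algorithms. For AdaBB itself we know of no proof other than that of \cite{ZMY24}.

{\bf Our contributions.} We prove all three parts for the general version of AdaBB, with the original constants and without using any lemma of \cite{ZMY24}.
\begin{enumerate}
\item We prove \eqref{goal} by grouping the iterations according to the \emph{size} of the stepsize instead of the branch taken. A run of stepsizes below $1/L$ has length at most two, and the stepsize just before it makes up its deficit. No break indices or families of blocks are needed, and the bound holds on every window of iterations (Theorem \ref{thm:sum}).
\item We derive the main estimate of the convergence proof from a single identity, which does not distinguish between the branches (Lemma \ref{lem:key}). One energy inequality then gives boundedness, the ergodic rate and the convergence of the iterates (Theorems \ref{thm:erg} and \ref{thm:pt}).
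\item As a by-product, the ergodic rate and \eqref{goal} hold for the proximal gradient method with the unchanged AdaBB stepsize rule (Theorem \ref{thm:prox}).
\end{enumerate}

Several ingredients come from earlier work. The energy $\Phi_k$ and its coefficients are those of \cite{ZMY24}, and the way it is telescoped goes back to \cite{MM20,MM23}. An adjustable weight on the cross term, as in \eqref{id} below, appears in \cite{MM23,LTP23}. Compensating small stepsizes by nearby large ones is the idea behind both the ``breakpoints'' of \cite{MM23} and the blocks of \cite{ZMY24}. Excursions of the stepsize below a threshold are used in \cite{LTP23} to bound individual stepsizes.

{\bf Notation.} We fix a minimizer $x^*$ and write $f_*=f(x^*)$, $\Delta_k=f(x^k)-f_*$ and $[a]_+=\max\{a,0\}$. Following \cite{ZMY24}, we call $L>0$ a smoothness constant of $f$ on a closed ball $B$ if
\begin{equation}\label{smooth}
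f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad\forall x,y\in B.
\end{equation}
Every ball has such a constant.\footnote{The usual argument applies. Let $L>0$ be a Lipschitz constant of $\nabla f$ on the concentric ball of three times the radius. For $x,y\in B$, that ball contains $z=x-(\nabla f(x)-\nabla f(y))/L$. Hence $f(y)+\ip{\nabla f(y)}{z-y}\le f(z)\le f(x)+\ip{\nabla f(x)}{z-x}+\frac L2\|z-x\|^2$, which rearranges to \eqref{smooth}.}
We set $\lambda_k=+\infty$ when $g^k=g^{k-1}$. Adding \eqref{smooth} to its copy with $x$ and $y$ exchanged shows that $\lambda_k\ge1/L$ whenever $x^{k-1},x^k\in B$. In particular, $\lambda_k$ is always positive.

{\bf Organization.} Section \ref{s:alg} recalls AdaBB and rescales its stepsize rule. Convergence is proved in Section \ref{s:conv} and the stepsize bounds in Section \ref{s:sum}, which completes the proof of the main result. Section \ref{s:ext} treats composite problems, and Section \ref{s:end} concludes.

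\section{The AdaBB Algorithm}\label{s:alg}

Algorithm \ref{alg} is the general version of AdaBB \cite[Algorithm 2]{ZMY24}. Either option may be taken at any iteration. Always taking Option II gives the basic version.

\begin{algorithm}[!htb]
\caption{AdaBB (Zhou, Ma and Yang)}\label{alg}
\textbf{Input:} $x^0\in\mathbb R^n$, $\alpha_0>0$, $\theta_0\ge0$
\begin{algorithmic}[1]
\State $x^1=x^0-\alpha_0g^0$
\For{$k=1,2,\ldots$}
\State compute $\lambda_k$ from \eqref{lam}
\If{$\lambda_k\ge\alpha_{k-1}$}\hfill(Case i)
\State $\alpha_k=\sqrt{1+\theta_{k-1}}\,\alpha_{k-1}$, \quad $\theta_k=\alpha_k/\alpha_{k-1}$
\ElsIf{$\lambda_k>\alpha_{k-1}/2$}\hfill(Case ii)
\State $\alpha_k=\alpha_{k-1}\min\Big\{\sqrt{\frac{\lambda_k}{2(\alpha_{k-1}-\lambda_k)}},\sqrt{\frac{(1+\theta_{k-1})\lambda_k}{2\lambda_k-\alpha_{k-1}}}\Big\}$ (Option I) \ or \ $\alpha_k=\lambda_k$ (Option II)
\State $\theta_k=2\alpha_k/\alpha_{k-1}-\alpha_k/\lambda_k$
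\Else\hfill(Case iii)
\State $\alpha_k=\lambda_k\sqrt{\frac{\alpha_{k-1}}{2(\alpha_{k-1}-\lambda_k)}}$ (Option I) \ or \ $\alpha_k=\lambda_k/\sqrt2$ (Option II)
\State $\theta_k=\alpha_k/\alpha_{k-1}$
\EndIf
\State $x^{k+1}=x^k-\alpha_kg^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The rule is easier to read in terms of ratios. For $k\ge1$ let
\begin{equation}\label{ratios}
r_k=\frac{\alpha_{k-1}}{\lambda_k},\qquad t_k=\frac{\alpha_k}{\alpha_{k-1}},\qquad p_k=\frac{\theta_k}{t_k},\qquad m_k=1-p_k+r_k[r_k+p_k-2]_+ .
\end{equation}
Substitution turns Algorithm \ref{alg} into Table \ref{tab:rule}. In every row $0<p_k\le1$ and $m_k\ge0$. By induction, $\alpha_k>0$ and $\theta_k>0$ for $k\ge1$.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c|c}
\hline
Case & range & $p_k$ & $m_k$ & $t_k^2$ (Option I) & $t_k^2$ (Option II)\\ \hline
i & $0\le r_k\le1$ & $1$ & $0$ & $1+\theta_{k-1}$ & $1+\theta_{k-1}$\\
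ii & $1<r_k<2$ & $2-r_k$ & $r_k-1$ & $\min\big\{\frac1{2(r_k-1)},\frac{1+\theta_{k-1}}{2-r_k}\big\}$ & $\frac1{r_k^2}$\\
iii & $r_k\ge2$ & $1$ & $r_k(r_k-1)$ & $\frac1{2r_k(r_k-1)}$ & $\frac1{2r_k^2}$\\ \hline
\end{tabular}
\caption{The stepsize rule of AdaBB in the variables \eqref{ratios}.}\label{tab:rule}
\end{table}

In these variables the coefficients used in \cite{ZMY24} are
\[
M_k=m_kt_k^2,\qquad P_k=\alpha_k\theta_k=\alpha_{k-1}p_kt_k^2,\qquad w_k=\alpha_k+P_k-P_{k+1}\qquad(k\ge1).
\]

\begin{lemma}\label{lem:rule}
For every $k\ge1$ the following hold.
\begin{itemize}
\item[(a)] $2M_k\le1$ and $w_k\ge0$.
\item[(b)] $\alpha_k\ge\alpha_{k-1}$ in Case i, $\alpha_k\ge\lambda_k$ in Case ii, and $\alpha_k\ge\lambda_k/\sqrt2$ in Case iii.
\end{itemize}
\end{lemma}

\begin{proof}
Table \ref{tab:rule} and the inequality $2(r_k-1)\le r_k^2$ give $2m_kt_k^2\le1$. They also show that $t_k^2$ is at least $1$, $1/r_k^2$ and $1/(2r_k^2)$ in the three rows, which is (b). Finally, $p_kt_k^2\le1+\theta_{k-1}$: this is explicit in the entries containing $\theta_{k-1}$, and the other entries have $t_k\le1$. At index $k+1$ it reads $P_{k+1}\le\alpha_k(1+\theta_k)$, that is, $w_k\ge0$.
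\end{proof}

\section{Convergence Analysis}\label{s:conv}

In this section $x^0$, $\alpha_0>0$ and $\theta_0\ge0$ are arbitrary. We begin by bounding the length of a step.

\begin{lemma}\label{lem:key}
For every $k\ge1$,
\begin{equation}\label{key}
\alpha_k^2\|g^k\|^2\le M_k\|x^k-x^{k-1}\|^2+P_k(\Delta_{k-1}-\Delta_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $u=x^{k-1}-x^k$, $v=\alpha_{k-1}g^k$ and $q=\ip{u-v}{u}$. Since $u-v=\alpha_{k-1}(g^{k-1}-g^k)$, monotonicity of $\nabla f$ gives $q\ge0$, and \eqref{lam} says that $\|u-v\|^2=r_kq$. By the Cauchy--Schwarz inequality $q^2\le r_kq\|u\|^2$, so $0\le q\le r_k\|u\|^2$. Now $\|v\|^2=\|u\|^2+(r_k-2)q$ and $\ip uv=\|u\|^2-q$, whence
\begin{equation}\label{id}
\|v\|^2-p_k\ip uv=(1-p_k)\|u\|^2+(r_k+p_k-2)\,q\ \le\ m_k\|u\|^2 .
\end{equation}
Convexity gives $\ip uv\le\alpha_{k-1}(\Delta_{k-1}-\Delta_k)$. Insert this in \eqref{id} and multiply by $t_k^2$.
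\end{proof}

Let $D_k=f_*-f(x^k)-\ip{g^k}{x^*-x^k}$, which is nonnegative by convexity. The energy and the radius of \cite{ZMY24} are
\begin{align*}
\Phi_k&=\|x^k-x^*\|^2+2M_k\|x^k-x^{k-1}\|^2+2P_k\Delta_{k-1}\qquad(k\ge1),\\
R^2&=\|x^0-x^*\|^2+(1+2M_1)\alpha_0^2\|g^0\|^2+2[P_1-\alpha_0]_+\Delta_0 .
\end{align*}

\begin{lemma}\label{lem:energy}
For every $k\ge1$,
\begin{equation}\label{energy}
\Phi_{k+1}+2w_k\Delta_k+2\alpha_kD_k\le\Phi_k .
\end{equation}
Moreover, $\Phi_1\le R^2$, and all iterates lie in the closed ball $B(x^*,R)$.
\end{lemma}

\begin{proof}
Expanding the square gives, for $k\ge0$,
\begin{equation}\label{square}
\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-2\alpha_k(\Delta_k+D_k)+\alpha_k^2\|g^k\|^2 .
\end{equation}
Since $2M_{k+1}\le1$, it follows that
\begin{equation}\label{onestep}
\Phi_{k+1}\le\|x^k-x^*\|^2-2\alpha_k(\Delta_k+D_k)+2\alpha_k^2\|g^k\|^2+2P_{k+1}\Delta_k .
\end{equation}
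Substituting \eqref{key} yields \eqref{energy}. The case $k=0$ of \eqref{square} gives $\Phi_1\le R^2$. As $w_k\ge0$, we get $\|x^k-x^*\|^2\le\Phi_k\le R^2$ for $k\ge1$, and $\|x^0-x^*\|\le R$ holds by definition.
\end{proof}

From here on, as in \cite{ZMY24}, $L$ is any smoothness constant of $f$ on $B(x^*,R)$. Together with Lemma \ref{lem:rule}(b), this gives
\begin{equation}\label{floor}
\lambda_k\ge\frac1L\qquad\text{and}\qquad\alpha_k\ge\min\Big\{\alpha_{k-1},\frac1{\sqrt2L}\Big\}\qquad(k\ge1).
\end{equation}
Thus every stepsize is at least $c:=\min\{\alpha_0,1/(\sqrt2L)\}$. Both convergence theorems now follow by summing \eqref{energy}.

\begin{theorem}[Ergodic convergence]\label{thm:erg}
For $k\ge1$ let
\[
S_k=P_1+\sum_{i=1}^k\alpha_i,\qquad \bar x^k=\frac1{S_k}\Big((\alpha_k+P_k)x^k+\sum_{i=1}^{k-1}w_ix^i\Big).
\]
Then
\[
f(\bar x^k)-f_*\le\frac{\Phi_1}{2S_k}\le\frac{R^2}{2ck}.
\]
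\end{theorem}

\begin{proof}
Sum \eqref{energy} over $1,\ldots,k$ and use $\Phi_{k+1}\ge2P_{k+1}\Delta_k$ to obtain
\[
(\alpha_k+P_k)\Delta_k+\sum_{i=1}^{k-1}w_i\Delta_i\le\frac{\Phi_1}2 .
\]
The weights on the left are nonnegative and add up to $S_k\ge ck$. Apply Jensen's inequality.
\end{proof}

\begin{theorem}[Pointwise convergence]\label{thm:pt}
The sequence $\{x^k\}$ converges to a minimizer of $f$, and $\min_{1\le i\le k}\|g^i\|^2\le L\Phi_1/(ck)$ for all $k\ge1$.
\end{theorem}

\begin{proof}
By \eqref{smooth}, $D_k\ge\|g^k\|^2/(2L)$. Summing \eqref{energy} therefore gives $\sum_{k\ge1}\|g^k\|^2\le L\Phi_1/c$. This proves the rate and shows that every cluster point of the bounded sequence $\{x^k\}$ is a minimizer.

We finish with Opial's argument \cite{O67}. Let $y$ and $z$ be cluster points. Inequality \eqref{energy} holds for any minimizer $x^*$, so the energies with $x^*=y$ and $x^*=z$ both converge. Hence so does their difference $\|x^k-y\|^2-\|x^k-z\|^2$. Along subsequences tending to $y$ and to $z$, its limits are $-\|y-z\|^2$ and $\|y-z\|^2$. Thus $y=z$.
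\end{proof}

\section{The Lower Bound for \texorpdfstring{$\sum_{i=1}^k\alpha_i$}{the Sum of the Stepsizes}}\label{s:sum}

The stepsize bounds of \cite{ZMY24} hold for arbitrary $x^0$ and $\alpha_0>0$ under the initialization
\begin{equation}\label{theta0}
\theta_0=\Big[\frac{\lambda_1^2}{2\alpha_0^2}-1\Big]_+,
\end{equation}
which we adopt in this section. (The formula presupposes $g^1\ne g^0$, and $\lambda_1$ does not depend on $\theta_0$.) Let $I_1$, $I_2$ and $I_3$ be the sets of iterations $k\ge1$ that fall in Cases i, ii and iii.

\begin{lemma}\label{lem:step}
We have $\alpha_k\ge1/(\sqrt2L)$ for all $k\ge1$. Moreover, $\alpha_k\ge1/L$ in each of the following situations:
\[
\text{(a) } k\in I_2;\qquad\quad\text{(b) } k+1\notin I_1;\qquad\quad\text{(c) } k-1\in I_1\text{ and }k\in I_1 .
\]
\end{lemma}

\begin{proof}
We have $\alpha_1\ge\lambda_1/\sqrt2$, by \eqref{theta0} if $1\in I_1$ and by Lemma \ref{lem:rule}(b) otherwise. The first claim then follows from \eqref{floor}. In (a), $\alpha_k\ge\lambda_k\ge1/L$. In (b), $\alpha_k>\lambda_{k+1}\ge1/L$. In (c), $\theta_{k-1}=\alpha_{k-1}/\alpha_{k-2}\ge1$, so $\alpha_k\ge\sqrt2\,\alpha_{k-1}\ge1/L$.
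\end{proof}

Similar one-step facts appear in \cite[Lemmas 4.1 and 4.2]{ZMY24}. They lead directly to the bound on the sum once we look only at the stepsizes below $1/L$.

\begin{theorem}[Sum of the stepsizes]\label{thm:sum}
For all $1\le j\le k$,
\begin{equation}\label{window}
\sum_{i=j}^k(L\alpha_i-1)\ \ge\
\begin{cases}
0,&\text{if }\alpha_j\ge1/L,\\
\sqrt2-2,&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $\sum_{i=1}^k\alpha_i\ge(k-2+\sqrt2)/L$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Call $\alpha_i$, $i\ge1$, \emph{small} if $\alpha_i<1/L$. Lemma \ref{lem:step} has two consequences.

\emph{At most two consecutive stepsizes are small.} If $\alpha_i$ and $\alpha_{i+1}$ are small, then $i+1,i+2\in I_1$ by (b), so $\alpha_{i+2}$ is not small by (c).

\emph{If $\alpha_i$ is small and $\alpha_{i-1}\ge1/L$, then $\alpha_{i-1}\ge2/L$.} Indeed, $i\notin I_1$ because the stepsize has decreased, and $i\notin I_2$ by (a). So $i\in I_3$, which means $\alpha_{i-1}\ge2\lambda_i\ge2/L$.

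Consider the maximal runs of consecutive small stepsizes in the list $\alpha_j,\ldots,\alpha_k$. Each run contributes at least $2(1/\sqrt2-1)=\sqrt2-2>-1$ to the sum in \eqref{window}. If the run does not start at $j$, the term just before it contributes at least $1$, so the two together contribute a positive amount. Different runs have different predecessors, and all remaining terms are nonnegative. Hence only a run starting at $j$ is left uncompensated, and \eqref{window} follows.
\end{proof}

Theorem 4.1 of \cite{ZMY24} also specifies an index $i_0\in\{0,1,2\}$ after which the average stepsize is at least $1/L$. It is defined from the cases taken in the first iterations, as listed in the rows below. For example, (iii,\,i,\,ii) means $1\in I_3$, $2\in I_1$ and $3\in I_2$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
\hline
 & (a) & (b) & (c)\\ \hline
$i_0=0$ & (ii) & (i,\,iii), (iii,\,iii) & \\
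$i_0=1$ & (i,\,ii), (iii,\,ii) & (iii,\,i,\,iii) & (i,\,i)\\
$i_0=2$ & (iii,\,i,\,ii) & & (iii,\,i,\,i)\\ \hline
\end{tabular}
\end{center}

\begin{corollary}\label{cor:i0}
We have $\sum_{i=i_0+1}^k\alpha_i\ge(k-i_0)/L$ for all $k>i_0$. If $\lambda_1<\alpha_0<2\lambda_1$, then $\sum_{i=1}^k\alpha_i\ge k/L$ for all $k\ge1$.
\end{corollary}

\begin{proof}
The column heading names the part of Lemma \ref{lem:step} that gives $\alpha_{i_0+1}\ge1/L$. Take $j=i_0+1$ in \eqref{window}. The condition $\lambda_1<\alpha_0<2\lambda_1$ means $1\in I_2$, and then $i_0=0$.
\end{proof}

\begin{remark}
The constant $2-\sqrt2$ in \eqref{goal} cannot be reduced. Take $f(x)=Lx^2/2$ on $\mathbb R$ and $x^0\ne0$, and let $\alpha_0\to\infty$. Then $\lambda_1=\lambda_2=1/L$, and under either option $\alpha_1\to1/(\sqrt2L)$ and $\theta_1\to0$. Eventually $2\in I_1$, so $\alpha_1+\alpha_2\to\sqrt2/L$, which is the right-hand side of \eqref{goal} for $k=2$.
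\end{remark}

This completes the proof of Theorems 3.1, 3.2 and 4.1 of \cite{ZMY24}. Table \ref{tab:cmp} compares the two proofs.

\begin{table}[!htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}|p{0.39\textwidth}|p{0.32\textwidth}}
\hline
Step & \cite{ZMY24} & This paper\\ \hline
Stepsize rule & Lemmas 3.1 and 3.2 & Lemma \ref{lem:rule}, read from Table \ref{tab:rule}\\
Length of a step & Lemma 3.3: two identities, three cases & Lemma \ref{lem:key}: one identity\\
Energy decrease & Lemma 3.4, refined again in Theorem 3.2 & Lemma \ref{lem:energy}, derived once\\
Sum of stepsizes & Lemmas 4.1--4.5: break indices, three block families, six cases for interior blocks, separate first and last blocks & Lemma \ref{lem:step} and the runs of small stepsizes\\ \hline
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:cmp}
\end{table}

\section{Extension to Composite Problems}\label{s:ext}

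Let $F=f+h$, where $h$ is proper, closed and convex. We now assume that $F$, rather than $f$, has a minimizer $x^*$. For this problem, \cite[Algorithm 3]{ZMY24} modifies the stepsize rule, and the lower bound proved there is $\alpha_k\ge c$. The modification is not needed for the ergodic rate. Consider
\begin{equation}\label{prox}
x^{k+1}=\operatorname*{arg\,min}_{x}\Big\{h(x)+\frac1{2\alpha_k}\|x-x^k+\alpha_kg^k\|^2\Big\},\qquad x^0\in\operatorname{dom}h,
\end{equation}
with $\lambda_k$, $\alpha_k$ and $\theta_k$ computed as in Algorithm \ref{alg}. Put $\Delta_k=F(x^k)-F(x^*)$, and define $\Phi_k$, $S_k$ and $\bar x^k$ by the same formulas as before.

\begin{theorem}[Composite problems]\label{thm:prox}
The iterates \eqref{prox} are bounded, and $F(\bar x^k)-F(x^*)\le\Phi_1/(2S_k)=O(1/k)$. If $\theta_0$ is given by \eqref{theta0}, then Lemma \ref{lem:step} and Theorem \ref{thm:sum} hold for any smoothness constant $L$ of $f$ on a ball containing the iterates.
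\end{theorem}

\begin{proof}
Optimality in \eqref{prox} gives $d^k:=x^k-x^{k+1}=\alpha_k(g^k+\xi^{k+1})$ with $\xi^{k+1}\in\partial h(x^{k+1})$. Let $k\ge1$ and $G^k=g^k+\xi^k\in\partial F(x^k)$. In the proof of Lemma \ref{lem:key} take $v=\alpha_{k-1}G^k$. We still have $u-v=\alpha_{k-1}(g^{k-1}-g^k)$, so \eqref{key} holds with $G^k$ in place of $g^k$.

For the counterpart of \eqref{onestep} we argue as in \cite{MM23}. Monotonicity of $\partial h$ gives $\|d^k\|^2\le\alpha_k\ip{G^k}{d^k}$, hence $\|d^k\|\le\alpha_k\|G^k\|$. By this bound and three subgradient inequalities,
\begin{align*}
\tfrac1{\alpha_k}\ip{d^k}{x^{k+1}-x^*}
&=\ip{g^k}{x^k-x^*}+\ip{\xi^{k+1}}{x^{k+1}-x^*}+\ip{\xi^k}{d^k}-\ip{G^k}{d^k}\\
&\ge\Delta_k-\alpha_k\|G^k\|^2 .
\end{align*}
Since $\|x^{k+1}-x^*\|^2+\|d^k\|^2=\|x^k-x^*\|^2-2\ip{d^k}{x^{k+1}-x^*}$ and $2M_{k+1}\le1$, we obtain \eqref{onestep} with $G^k$ in place of $g^k$ and $0$ in place of $D_k$. Therefore $\Phi_{k+1}+2w_k\Delta_k\le\Phi_k$. So the iterates are bounded, \eqref{floor} holds, and the summation in the proof of Theorem \ref{thm:erg} gives the ergodic bound. The proofs of Lemma \ref{lem:step} and Theorem \ref{thm:sum} use only the stepsize rule, \eqref{floor} and \eqref{theta0}, so they apply unchanged.
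\end{proof}

\section{Concluding Remarks}\label{s:end}

The guarantees of AdaBB rest on two elementary facts. First, once the short BB stepsize is known, the quantity to be bounded in \eqref{id} is affine in one scalar with a known range. This gives the energy inequality in all branches at once. Second, the stepsize falls below $1/L$ only from $2/L$ or higher, and then for at most two iterations. This gives the bound on the sum. The second fact involves the objective only through $\lambda_k\ge1/L$, so it is available in any setting where the same rule is driven by curvature estimates with that lower bound.

\end{document}
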